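\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\title{A Short Proof that Sparse Superposition Codes with Binomial Dictionary
Achieve Capacity under Maximum Likelihood Decoding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\renewcommand{\abstractname}{Summary}
\begin{abstract}
Takeishi and Takeuchi (2025) proved an exponential error bound for sparse
superposition codes on the additive white Gaussian noise channel when each
dictionary entry is a sum of $d$ independent fair signs. The bound concerns
the probability, averaged over the dictionary, that maximum likelihood
decoding errs in at least a given fraction of the $L\ge2$ sections. It holds
at rates below capacity under the section size condition of Joseph and Barron
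(2012). We give a short, self-contained proof under the same assumptions. The
discreteness of the dictionary is handled by one scalar lemma, which follows
from an inequality for $\ln\cosh$ and a telescoping sum. The proof also
reduces the loss in the exponent, relative to the bound for the Gaussian
dictionary, from $O(1/\sqrt{dL})$ to $3/(4dL)$.
\end{abstract}

\section{Introduction}
A codeword of a sparse superposition code (SS code) is a sum of $L$ columns
of a random matrix called the dictionary. Barron and Joseph introduced these
codes for the additive white Gaussian noise (AWGN) channel \cite{BJ}. With a
Gaussian dictionary of sufficiently large polynomial size, maximum likelihood
decoding has exponentially small error probability at every rate below
capacity \cite{JB}; see also \cite[Ch.~2]{VTB}.

A dictionary with finitely many possible entries is easier to store.
Takeishi, Kawakita and Takeuchi \cite{TKT} showed that fair signs suffice,
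and Takeishi and Takeuchi sharpened the analysis in \cite{TT19}. In
\cite{TT25} they extended it to the binomial dictionary, whose entries are
sums of $d$ fair signs. That proof first bounds binomial probabilities by a
Gaussian density. It then converts lattice sums into integrals through three
lemmas based on the Euler--Maclaurin formula, for quadratic forms in one, two
and three variables. When almost all sections are wrong, one of the binomial
variables has too few trials for this method, and a separate calculation from
\cite{TKT,TT19} is required. Finally, the passage to an explicit exponent is
inherited from \cite{JB}. We know of no other proof.

In this paper we prove the main theorem of \cite{TT25}, under the same
assumptions and with a smaller loss term, without estimating any binomial
probability or lattice sum. The idea is to absorb the signs into the noise one
at a time. Adding a fair sign $\pm b$ to a Gaussian variable of variance
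$\tau$ produces a density which is everywhere at most
\[
\exp\Bigl\{\frac{b^2}{2}\Bigl(\frac1\tau-\frac1{\tau+b^2}\Bigr)\Bigr\}
\]
times the Gaussian density of variance $\tau+b^2$. These factors telescope,
so the total cost is at most $e^{b^2/(2\tau)}$, however many or few signs are
added. As a result, every sum of signs in the error analysis can be replaced by
a Gaussian variable, at the price of a small reduction of the rate. We also
derive the explicit exponent directly, so that no result of the earlier papers
is used in the proof.

Several ingredients are borrowed. The test statistics, the two union bounds
and the Chernoff estimate in Section~\ref{sec:pf1} are those of Joseph and
Barron \cite{JB}, as is the idea of case (i) in Section~\ref{sec:pfthm}.
Raising a union bound to a power goes back to Gallager \cite{Gal}, and
replacing summands one at a time goes back to Lindeberg \cite{Lin}. The idea of
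dominating the output density by a Gaussian density is already in
\cite{TKT,TT19,TT25}. Pointwise Gaussian bounds on densities also appear in
work on the central limit theorem, by Bobkov and G\"otze \cite{BG} and, for
smoothed sums of signs, by Zhilova \cite[Lemma~2.6]{Zh}. Our contribution is
the telescoping comparison in Lemma~\ref{lem:comp}, its use for all the
expectations in the analysis, and the argument for case (ii) in
Section~\ref{sec:pfthm}.

Section~2 recalls the codes and the Gaussian bound, and Section~3 states and
proves the result. We write $N(0,\tau)$ for the centered Gaussian distribution
of variance $\tau$, $p_\tau$ for its density, and $x_+=\max\{x,0\}$. Rates are
in nats, the unit in which the earlier bounds are derived (see the remark after
Theorem~1 of \cite{TT19}).

\section{Review of SS codes with Gaussian dictionary}

\subsection{Channel and Encoding}
The channel maps $c\in\mathbb{R}^n$ to $Y=c+\epsilon$, where the coordinates
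of $\epsilon$ are independent $N(0,\sigma^2)$ variables. For input power
$P>0$, put $v=P/\sigma^2$. The capacity is $C=\frac12\ln(1+v)$.

The dictionary $X$ is an $n\times LM$ matrix whose columns are divided into
$L$ sections of size $M$. Let $\mathcal B$ be the set of
$\beta\in\{0,1\}^{LM}$ having exactly one $1$ in each section. A message is a
uniformly chosen $\beta\in\mathcal B$, and its codeword is $c=X\beta$. Writing
$M=L^a$, where $a>0$ is the section size rate, we see that the rate $R$
satisfies
\[
nR=L\ln M=aL\ln L .
\]

\subsection{Performance of Maximum Likelihood Decoding}
The decoder returns a minimizer of $\|Y-X\beta'\|^2$ over
$\beta'\in\mathcal B$, with ties broken arbitrarily. Let $E_l$ be the event
that exactly $l$ sections are decoded wrongly. For $\alpha_0\in[0,1]$, let
$\mathcal E_{\alpha_0}=\bigcup_{l\ge\alpha_0L}E_l$. We denote by $\PP_\beta$
the probability over the dictionary and the noise when $\beta$ is sent, and by
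$\bar\PP$ its average over $\beta$. The exponent $E(\alpha_0,R)$ is defined by
\[
\bar\PP[\mathcal E_{\alpha_0}]=e^{-nE(\alpha_0,R)} .
\]

For $\alpha,\lambda\in[0,1]$, put $C_\alpha=\frac12\ln(1+\alpha v)$ and
\[
\Gamma_\alpha=C_\alpha-\alpha C,\qquad
r_\alpha=\frac{\alpha(1-\alpha)v}{1+\alpha v},\qquad
\psi_\alpha(\lambda)=\lambda\Gamma_\alpha+\frac12\ln(1-\lambda^2r_\alpha).
\]
The section size rate required in \cite{JB} (see also
\cite[Eq.~(2.17)]{VTB}) is
\[
a_{v,L}=\max_{1\le l\le L-1}
\frac{R\ln\binom Ll}{(L\ln L)\max_{0\le\lambda\le1}\psi_{l/L}(\lambda)} .
\]
Thus the condition $a\ge a_{v,L}$ says exactly that
\begin{equation}\label{eq:size}
\ln\binom Ll\le n\max_{0\le\lambda\le1}\psi_{l/L}(\lambda)
\qquad(1\le l\le L),
\end{equation}
where both sides vanish for $l=L$. Finally, let $g(x)=\sqrt{1+4x^2}-1$ and
\[
w_v=\frac{v}{4(1+v)^2\sqrt{1+\frac14v^3/(1+v)}},\qquad
h(\alpha,\Delta)=\min\Bigl\{\alpha w_v\Delta,\
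\frac14\,g\Bigl(\frac{\Delta}{2\sqrt v}\Bigr)\Bigr\}.
\]
About $w_v$ we shall use only that $0<w_v\le v/(4(1+v)^2)\le1/16$.

\begin{theorem}[Joseph and Barron 2012]\label{thm:JB}
Let the entries of $X$ be independent $N(0,P/L)$ variables. If $L\ge2$,
$a\ge a_{v,L}$ and $R<C$, then
\[
E(\alpha_0,R)\ge h(\alpha_0,C-R)-\frac{\ln(2L)}{n}.
\]
\end{theorem}

An outer Reed--Solomon code converts a bound of this kind into a bound on the
block error probability \cite{JB}.

\section{SS codes with binomial dictionary}

\subsection{The Dictionary and the Earlier Bound}
Fix an integer $d\ge1$. In the \emph{binomial dictionary with $d$ trials}, the
entries of $X$ are independent, and each is a sum of $d$ independent variables
taking the values $\pm\sqrt{P/(dL)}$ with equal probability. For $d=1$ this is
the Bernoulli dictionary. The main result of \cite{TT25} is the following.

\begin{theorem}[Takeishi and Takeuchi 2025]\label{thm:TT}
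Let $X$ be the binomial dictionary with $d$ trials. If $L\ge2$,
$a\ge a_{v,L}$ and $R<C$, then
\[
E(\alpha_0,R)\ge h(\alpha_0,C-R)-\frac{\ln(2L)}{n}-\iota(L).
\]
\end{theorem}

Here $\iota(L)=\max\{\iota_1,\iota_2\}$ is defined in
\cite[Lemmas~2 and~3]{TT25}, and it is $O(1/\sqrt{dL})$ for fixed $v$ and
$\alpha_0>0$. We need only a part of its definition. The second term is
$\iota_2=\phi(dL)+\ln(1+2\eta/(dL))$ with $\eta=\sqrt{9/(8\pi e)}$, and
$\phi(m)$ is the infimum over $\zeta\in(0,1/2)$ of a maximum of three
quantities, one of which is
\[
\Bigl(\frac3{16}c_\zeta^2+\frac1{12}\Bigr)\frac1m,\qquad
c_\zeta=\frac1{(1+2\zeta)^2}+\frac1{(1-2\zeta)^2}.
\]
Since $c_\zeta\ge2$ by convexity, we have
\begin{equation}\label{eq:iota}
\iota(L)\ge\phi(dL)\ge\frac5{6dL}.
\end{equation}

\subsection{Performance of Maximum Likelihood Decoding}
We prove the following statement. By \eqref{eq:iota}, it implies
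Theorem~\ref{thm:TT} for all values of the parameters.

\begin{theorem}\label{thm:main}
Let $X$ be the binomial dictionary with $d$ trials, let $\alpha_0\in[0,1]$,
and put
\[
\delta=\frac{3v^2}{2dL(1+\alpha_0v)} .
\]
If $L\ge2$, $a\ge a_{v,L}$ and $R<C$, then
\begin{align}
E(\alpha_0,R)
&\ge h\bigl(\alpha_0,(C-R-\delta)_+\bigr)-\frac{\ln(2L)}{n}\label{eq:main1}\\
&\ge h(\alpha_0,C-R)-\frac{\ln(2L)}{n}-\frac{3}{4dL}.\label{eq:main2}
\end{align}
\end{theorem}

For fixed $v$, $a$ and $\alpha_0>0$, and for $R$ bounded away from zero, we
have $\delta=O((\ln L)/n)$. Hence, under the assumptions of the theorem,
$\bar\PP[\mathcal E_{\alpha_0}]\to0$ as $L\to\infty$ whenever $C-R$ is at least
a sufficiently large constant times $\sqrt{(\ln L)/n}$. This is the order of
the gap in Theorem~\ref{thm:JB}, and it is attained even for $d=1$. The gap
obtained in \cite{TT25} has order $(dL)^{-1/4}$.

Theorem~\ref{thm:main} follows from two bounds on the probability of $E_l$.
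They correspond to Lemmas~3 and~4 of \cite{JB}.

\begin{lemma}\label{lem:El}
Let $X$ be the binomial dictionary with $d$ trials, and suppose that
$\Delta=C-R-\delta>0$. Let $1\le l\le L$ and $\alpha=l/L\ge\alpha_0$. Then, for
every $\beta\in\mathcal B$ and $\lambda\in[0,1]$,
\begin{align}
\PP_\beta[E_l]&\le\binom Ll
\exp\Bigl\{-n\Bigl(\lambda\Gamma_\alpha+\lambda\alpha\Delta
-\frac{\lambda^2\alpha v}2\Bigr)\Bigr\},\label{eq:A}\\
\PP_\beta[E_l]&\le\binom Ll
\exp\Bigl\{-n\Bigl(\psi_\alpha(\lambda)+\frac{\lambda\alpha\Delta}2\Bigr)\Bigr\}
+\exp\Bigl\{-\frac n4\,g\Bigl(\frac{\Delta}{2\sqrt v}\Bigr)\Bigr\}.\label{eq:B}
\end{align}
\end{lemma}

The distribution of the dictionary entries is used only through the next
lemma.

\begin{lemma}\label{lem:comp}
Let $U$ be a sum of $m\ge0$ independent fair signs $\pm b$, let $s=mb^2$, and
let $Z\sim N(0,s)$. Let $\kappa\ge0$, and let $q$ be a real polynomial of
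degree at most two with $q''\ge-\kappa$. Then
\[
\E e^{q(U)}\le
\exp\Bigl\{\frac{\kappa b^2}{2}\cdot\frac{\kappa s}{1+\kappa s}\Bigr\}\,
\E e^{q(Z)} .
\]
\end{lemma}

\subsection{Proof of Lemma \ref{lem:comp}}
For $0\le u<1$, the derivative of $u/\sqrt{1-2u^2/3}$ is
$(1-2u^2/3)^{-3/2}$, which is at most $1/(1-u^2)$ by Bernoulli's inequality.
Hence $u/\sqrt{1-2u^2/3}\le\operatorname{artanh}u$, that is,
$\tanh t\le t/\sqrt{1+2t^2/3}$ for $t\ge0$. We integrate this and apply
$2\sqrt A\le A/(1+x)+1+x$ to obtain
\begin{equation}\label{eq:cosh}
\ln\cosh t\le\frac32\Bigl(\sqrt{1+2t^2/3}-1\Bigr)
\le\frac{t^2}{2(1+x)}+\frac{3x^2}{4(1+x)}
\qquad(t\in\mathbb R,\ x\ge0).
\end{equation}

Let $\tau>0$ and $y\in\mathbb R$, and put $x=b^2/\tau$ and $t=by/\tau$. By
\eqref{eq:cosh} and
$x-\ln(1+x)=\int_0^x\frac{u}{1+u}\,du\ge\frac{x^2}{2(1+x)}$, we have
\begin{align*}
\ln\frac{p_\tau(y-b)+p_\tau(y+b)}{2\,p_{\tau+b^2}(y)}
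&=\frac{\ln(1+x)-x}{2}+\ln\cosh t-\frac{t^2}{2(1+x)}\\
&\le\frac{x^2}{2(1+x)}
=\frac{b^2}2\Bigl(\frac1\tau-\frac1{\tau+b^2}\Bigr).
\end{align*}
Apply this to the $m$ signs in turn, with variances
$\tau,\tau+b^2,\dots,\tau+(m-1)b^2$. The right sides telescope, and since
$p_{\tau+s}(y)=\E p_\tau(y-Z)$, we get
\begin{equation}\label{eq:dens}
\E p_\tau(y-U)\le
\exp\Bigl\{\frac{b^2}2\Bigl(\frac1\tau-\frac1{\tau+s}\Bigr)\Bigr\}\,
\E p_\tau(y-Z).
\end{equation}

Suppose that $q''<0$. The factor in the lemma is nondecreasing in $\kappa$, so
we may assume $q''=-\kappa$. Then $e^{q(u)}$ is a constant multiple of
$p_{1/\kappa}(y-u)$ for some $y$, and the claim is \eqref{eq:dens} with
$\tau=1/\kappa$.

If $q''\ge0$, we use the standard linearization
$e^{q(u)}=e^{q(0)}\,\E\exp\{(q'(0)+\sqrt{q''}\,W)u\}$, where $W\sim N(0,1)$.
By \eqref{eq:cosh} with $x=0$, every real $z$ satisfies
$\E e^{zU}=\cosh^m(bz)\le e^{sz^2/2}=\E e^{zZ}$. Averaging over $W$ gives
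$\E e^{q(U)}\le\E e^{q(Z)}$. \qed

\subsection{Proof of Lemma \ref{lem:El}}\label{sec:pf1}
Rescale so that $\sigma^2=1$. The signs in the dictionary are then $\pm b$
with $b^2=v/(dL)$. Put
\[
\delta_\alpha=\frac{b^2}{2}\cdot\frac{\alpha v}{1+\alpha v}.
\]
Whenever $\kappa s\le\alpha v$, the factor in Lemma~\ref{lem:comp} is at most
$e^{\kappa\delta_\alpha}$. Moreover $3\delta_\alpha\le\alpha\delta$ because
$\alpha\ge\alpha_0$, and so
\begin{equation}\label{eq:budget}
C_\alpha-\alpha R-3\delta_\alpha\ge\Gamma_\alpha+\alpha\Delta .
\end{equation}

Let $c=X\beta$ be the transmitted codeword. For a set $J$ of $l$ sections, let
$U_J$ be the sum of the transmitted columns in these sections. With
$|x|^2=\|x\|^2/n$, define
\[
T_J=\frac12\Bigl[\frac{|\epsilon+U_J|^2}{1+\alpha v}-|\epsilon|^2\Bigr],\qquad
T^*=\frac12\Bigl[\frac{|\epsilon+\alpha c|^2}{1+\alpha^2v}-|\epsilon|^2\Bigr].
\]
Let $F_J$ be the event that some message differing from $\beta$ exactly in the
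sections of $J$ has a codeword at least as close to $Y$ as $c$ is. Then $E_l$
is contained in the union of the $\binom Ll$ events $F_J$.

First, we bound the probability of $F_J$ given the $\sigma$-field $\mathcal F$
generated by $\epsilon$ and the $L$ transmitted columns. There are at most
$M^l=e^{n\alpha R}$ competing messages. Each has a codeword $c-U_J+U'$, where
$U'$ is independent of $\mathcal F$ and its coordinates are independent sums of
$dl$ signs. Markov's inequality, followed by Lemma~\ref{lem:comp} in each
coordinate with $(\kappa,s)=(1,\alpha v)$, gives
\[
\PP_\beta\bigl[\|\epsilon+U_J-U'\|\le\|\epsilon\|\bigm|\mathcal F\bigr]
\le e^{\|\epsilon\|^2/2}\,\E_{U'}e^{-\|\epsilon+U_J-U'\|^2/2}
\le e^{-n(C_\alpha-\delta_\alpha+T_J)} .
\]
Here we used $\E e^{-(y-Z)^2/2}=(1+s)^{-1/2}e^{-y^2/(2(1+s))}$. Since
$\min\{1,x\}\le x^\lambda$ for $x>0$, the union bound yields
\begin{equation}\label{eq:cond}
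\PP_\beta[F_J\mid\mathcal F]\le
e^{-n\lambda(C_\alpha-\alpha R-\delta_\alpha+T_J)} .
\end{equation}

Second, we show that, for $0\le\mu\le1/\alpha$ with $\mu^2\alpha^2v<1$,
\begin{align}
\E e^{-n\lambda T_J}&\le e^{n\lambda\delta_\alpha}
\Bigl(1-\frac{\lambda^2\alpha v}{1+\alpha v}\Bigr)^{-n/2}
\le e^{n\lambda\delta_\alpha+n\lambda^2\alpha v/2},\label{eq:m1}\\
\E e^{-n\lambda(T_J-T^*)}&\le
e^{n\lambda\delta_\alpha}(1-\lambda^2r_\alpha)^{-n/2},\label{eq:m2}\\
\E e^{-n\mu T^*}&\le
e^{n\mu\delta_\alpha}(1-\mu^2\alpha^2v)^{-n/2}.\label{eq:m3}
\end{align}
Each expectation is a product of $n$ equal factors. In one factor, let $z$, $u$
and $u_0$ be the coordinates of $\epsilon$, $U_J$ and $c-U_J$; they are
independent. We replace each sum of signs by a Gaussian variable of the same
variance, using Lemma~\ref{lem:comp} with the other variables held fixed.
\begin{itemize}
\item In \eqref{eq:m1}, replace $u$, with $(\kappa,s)=(\lambda,\alpha v)$.
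\item In \eqref{eq:m2}, the exponent is
\[
\frac\lambda2\Bigl[\frac{(z+\alpha u+\alpha u_0)^2}{1+\alpha^2v}
-\frac{(z+u)^2}{1+\alpha v}\Bigr].
\]
It is convex in $u_0$, so $u_0$ is replaced at no cost ($\kappa=0$). Then
replace $u$, with $(\kappa,s)=(\lambda,\alpha v)$.
\item In \eqref{eq:m3}, replace $u+u_0$, with $(\kappa,s)=(\mu\alpha^2,v)$.
Here $\kappa\le\mu$ and $\kappa s\le\alpha v$.
\end{itemize}
It remains to evaluate Gaussian expectations. If $A$ and $B$ are jointly
Gaussian $N(0,1)$ variables with correlation $\rho$, then $A+B$ and $A-B$ are
independent. Integrating over them in turn gives
\[
\E e^{\nu(A^2-B^2)/2}=\E e^{\nu^2(1-\rho)(A+B)^2/4}
=\bigl(1-\nu^2(1-\rho^2)\bigr)^{-1/2}
\qquad\text{if }\nu^2(1-\rho^2)<1 .
\]
In our three cases, $1-\rho^2$ equals $\alpha v/(1+\alpha v)$, $r_\alpha$ and
$\alpha^2v/(1+\alpha^2v)\le\alpha^2v$, respectively. This proves
\eqref{eq:m1}--\eqref{eq:m3}; the last step of \eqref{eq:m1} uses
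$-\ln(1-x)\le x/(1-x)$ and $\lambda\le1$.

Now \eqref{eq:A} follows by taking expectations in \eqref{eq:cond}, using
\eqref{eq:m1} and \eqref{eq:budget}, and summing over $J$.

For \eqref{eq:B}, put $t=\alpha\Delta/2+\delta_\alpha$. The event
$\{T^*\ge-t\}$ belongs to $\mathcal F$, and on it $T_J\ge(T_J-T^*)-t$. Hence
\eqref{eq:cond}, \eqref{eq:m2} and \eqref{eq:budget} show that
$\PP_\beta[E_l\cap\{T^*\ge-t\}]$ is at most the first term of \eqref{eq:B}. To
bound the probability of $\{T^*<-t\}$, write $g=g(\Delta/(2\sqrt v))$, so that
$g(g+2)=\Delta^2/v$, and take $\mu=g/(\alpha\Delta)$. Then
$\mu^2\alpha^2v=g/(g+2)<1$. Also $\mu\alpha\le\Delta/(2v)\le1$, because
$\Delta\le C\le v/2$. By Markov's inequality and \eqref{eq:m3},
\[
\PP_\beta[T^*<-t]\le e^{-n\mu\alpha\Delta/2}(1-\mu^2\alpha^2v)^{-n/2}
=e^{-ng/2}(1+g/2)^{n/2}\le e^{-ng/4},
\]
which is the second term of \eqref{eq:B}. \qed

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:pfthm}
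Put $\Delta=C-R-\delta$. If $\Delta\le0$ or $\alpha_0=0$, then
\eqref{eq:main1} holds because $E(\alpha_0,R)\ge0$. Otherwise it suffices to
prove
\begin{equation}\label{eq:goal}
\PP_\beta[E_l]\le2e^{-nh(\alpha,\Delta)}\qquad(\alpha=l/L\ge\alpha_0),
\end{equation}
since there are at most $L$ such values of $l$ and $h$ is nondecreasing in
$\alpha$. Let $\lambda_*$ maximize $\psi_\alpha$ on $[0,1]$, with $\lambda_*=1$
if $\alpha=1$.

\medskip
\noindent\emph{Case (i): $\lambda_*\alpha\Delta/2\ge h(\alpha,\Delta)$.}
Take $\lambda=\lambda_*$ in \eqref{eq:B}. By \eqref{eq:size}, each of the two
terms is at most $e^{-nh(\alpha,\Delta)}$.

\medskip
\noindent\emph{Case (ii): $\lambda_*\alpha\Delta/2<h(\alpha,\Delta)$.}
Since $h(\alpha,\Delta)\le\min\{\alpha w_v\Delta,\Delta^2/(8v)\}$, we have
$\lambda_*<2w_v\le1/8$ and $\Delta>4\lambda_*\alpha v$. In particular
$\alpha<1$. Writing $\Gamma_\alpha$ as the integral of its derivative in $v$
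gives
\[
\gamma:=\frac{\Gamma_\alpha}{r_\alpha}
=\frac1{2v}\int_0^v\frac{x}{1+x}\cdot\frac{1+\alpha v}{1+\alpha x}\,dx .
\]
This ratio is therefore nondecreasing in $\alpha$, and
$\gamma\ge v/(4(1+v))\ge(1+v)w_v$. As $\lambda_*<1$, we have
$\psi_\alpha'(\lambda_*)\le0$, so
$\lambda_*\ge\gamma(1-\lambda_*^2r_\alpha)\ge7\gamma/8$. Together these
inequalities give
\begin{equation}\label{eq:small}
\gamma<\frac17,\qquad 1+v<\frac{16}7,\qquad \Delta>\frac72\gamma\alpha v .
\end{equation}

Take $\lambda=(1+3\alpha)\gamma<1$ in \eqref{eq:A}. The result is
$\PP_\beta[E_l]\le\binom Lle^{-nQ}e^{-n\alpha w_v\Delta}$, where
\[
Q=\lambda\Gamma_\alpha-\frac{\lambda^2\alpha v}2+(\lambda-w_v)\alpha\Delta .
\]
It remains to show that $\binom Lle^{-nQ}\le2$. We have
$\Gamma_\alpha\ge\gamma\alpha v(1-\alpha)(1-\alpha v)$ and
$\lambda-w_v\ge\gamma(3\alpha+v/(1+v))$. Using \eqref{eq:small} and then
$2(1+3\alpha)(1-\alpha)\le3$, we obtain
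\[
\frac{2Q}{\gamma^2\alpha v}\ge
2(1+3\alpha)(1-\alpha)(1-\alpha v)-(1+3\alpha)^2+21\alpha^2+3\alpha v
\ge1-\theta,
\]
where $\theta=2\alpha-6\alpha^2\le1/6$. Next, \eqref{eq:size} for $l=1$, the
bound $\ln(1-x)\le-x$ and the monotonicity of $\Gamma_\alpha/r_\alpha$ give
\[
\ln L\le\frac{n\Gamma_{1/L}^2}{2r_{1/L}}\le\frac{n\gamma^2r_{1/L}}2
\le\frac{n\gamma^2v}{2L}.
\]
Hence $nQ\ge(1-\theta)\,l\ln L$, and so $\binom Lle^{-nQ}\le L^{\theta l}/l!$.
Bernoulli's inequality gives $L^{6\theta}\le1+6\theta_+L\le1+12l\le16l$. Since
$l^l\le(l!)^2$ and $2^l\le2\cdot l!$, it follows that
\[
L^{6\theta l}\le l^l(2^l)^4\le(2\cdot l!)^6 .
\]
Thus $L^{\theta l}/l!\le2$, which proves \eqref{eq:goal} and hence
\eqref{eq:main1}.

\medskip
Finally, we prove \eqref{eq:main2}. The function
$x\mapsto h(\alpha_0,x)/x^2$ is nonincreasing on $x>0$, because
$g(x)/x^2=4/(\sqrt{1+4x^2}+1)$. For $x=C-R$ this gives
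\[
h\bigl(\alpha_0,(x-\delta)_+\bigr)\ge(1-\delta/x)_+^2\,h(\alpha_0,x)
\ge(1-2\delta/x)\,h(\alpha_0,x)\ge h(\alpha_0,x)-2\alpha_0w_v\delta .
\]
The last term satisfies
\[
2\alpha_0w_v\delta\le\frac3{4dL}\cdot\frac{v^2}{(1+v)^2}\cdot
\frac{\alpha_0v}{1+\alpha_0v}\le\frac3{4dL},
\]
and the theorem is proved. \qed

\medskip
\noindent\emph{Remark.}
Case (ii) is unrelated to the discreteness of the dictionary, and by
\eqref{eq:small} it can occur only for $v<9/7$. Its sole purpose is to obtain
the exact constant $w_v$. Indeed, either $\lambda_*=1$ or
$\lambda_*\ge\gamma(1-r_\alpha)\ge\gamma/(1+v)\ge w_v$, so the argument of
case (i) alone proves the theorem with $w_v/2$ in place of $w_v$. For the
Gaussian dictionary no replacement is needed, and the proof above with
$\delta=\delta_\alpha=0$ gives Theorem~\ref{thm:JB}.

\section{Conclusion}
We derived the error bound for SS codes with the binomial dictionary from one
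comparison between sums of fair signs and Gaussian variables. Under maximum
likelihood decoding, with $L\ge2$, $a\ge a_{v,L}$ and $R<C$, the bound for the
Gaussian dictionary remains valid once the gap $C-R$ is reduced by at most
$3v^2/(2dL)$. The resulting loss in the exponent is at most $3/(4dL)$,
uniformly in the signal-to-noise ratio and in $\alpha_0$.

\begin{thebibliography}{99}

\bibitem{BJ}
A. R. Barron and A. Joseph, ``Least squares superposition codes of moderate
dictionary size, reliable at rates up to capacity,'' arXiv:1006.3780, 2010.

\bibitem{BG}
S. G. Bobkov and F. G\"otze, ``Central limit theorem for R\'enyi divergence of
infinite order,'' arXiv:2402.02259, 2024.

\bibitem{Gal}
R. G. Gallager, ``A simple derivation of the coding theorem and some
applications,'' \emph{IEEE Trans. Inf. Theory}, vol.~11, no.~1, pp.~3--18,
1965.

\bibitem{JB}
A. Joseph and A. R. Barron, ``Least squares superposition codes of moderate
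dictionary size are reliable at rates up to capacity,''
\emph{IEEE Trans. Inf. Theory}, vol.~58, no.~5, pp.~2541--2557, 2012.

\bibitem{Lin}
J. W. Lindeberg, ``Eine neue Herleitung des Exponentialgesetzes in der
Wahrscheinlichkeitsrechnung,'' \emph{Math. Z.}, vol.~15, pp.~211--225, 1922.

\bibitem{TKT}
Y. Takeishi, M. Kawakita, and J. Takeuchi, ``Least squares superposition codes
with Bernoulli dictionary are still reliable at rates up to capacity,''
\emph{IEEE Trans. Inf. Theory}, vol.~60, no.~5, pp.~2737--2750, 2014.

\bibitem{TT19}
Y. Takeishi and J. Takeuchi, ``An improved analysis of least squares
superposition codes with Bernoulli dictionary,''
\emph{Jpn. J. Stat. Data Sci.}, vol.~2, pp.~591--613, 2019; arXiv:1801.02930.

\bibitem{TT25}
Y. Takeishi and J. Takeuchi, ``Sparse superposition codes with binomial
dictionary are capacity-achieving with maximum likelihood decoding,''
arXiv:2504.14262, 2025.

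\bibitem{VTB}
R. Venkataramanan, S. Tatikonda, and A. Barron, ``Sparse regression codes,''
\emph{Found. Trends Commun. Inf. Theory}, vol.~15, 2019; arXiv:1911.00771.

\bibitem{Zh}
M. Zhilova, ``Sharp and explicit Berry--Esseen inequalities over convex
sets,'' arXiv:2611.13106, 2026.

\end{thebibliography}

\end{document}
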